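# IMPROVING ON LEAST SQUARES WITH MANY CONTROLS WHEN THE REGRESSOR OF INTEREST HAS NON-NORMAL INNOVATIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study one coefficient of a linear model with normal, homoskedastic errors when the number of controls is a fixed fraction, below one, of the sample size. The regressor of interest is a linear function of the controls, with bounded mean square but otherwise arbitrary, plus an iid innovation whose unknown law has exponential moments. We construct an estimator that is asymptotically normal uniformly in the coefficients of the controls and whose standard error never exceeds that of least squares. Under a weak generalized sparsity condition and a nondegeneracy condition on the design, its asymptotic variance is smaller by a constant factor for every non-normal innovation law. Under these conditions, least squares is asymptotically minimax if and only if the innovations are normal. For Gaussian controls and log-concave innovations, we find the exact asymptotic minimax risk and attain it without knowing the innovation law.

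*Key words and phrases:* Generalized sparsity, many controls, minimax risk, non-normality, uniform inference.

## 1. Introduction

This paper is about the coefficient $\theta$ in the equations

$$Y_i=\theta X_i+\sum_{j=1}^p Z_{ij}\beta_j+\varepsilon_i;\qquad i=1,\ldots,n,\tag{1.1}$$

$$X_i=\sum_{j=1}^p Z_{ij}\gamma_j+V_i;\qquad i=1,\ldots,n.\tag{1.2}$$

The controls $Z_{ij}$ are held fixed, and $p/n\to\kappa\in(0,1)$. The errors $\varepsilon_i$ are iid $N(0,\sigma^2)$. The innovations $V_i$ are iid and independent of the errors. Their law $F$ is unknown and has mean zero, variance $\tau^2$, and exponential moments. The systematic part of (1.2) has bounded mean square, but $\gamma$ need not be sparse or consistently estimable. The ordinary least squares (OLS) estimator of $\theta$ has asymptotic variance $\sigma^2/\{(1-\kappa)\tau^2\}$. The factor $1-\kappa$ is the cost of having many controls.

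Horowitz and Huang (2013) ask how to estimate a coefficient of interest more precisely when a few of the other coefficients are large and the rest are small. They select the large coefficients and drop the others. This requires a gap between the two groups, and in their leading case the small coefficients have $\ell_1$ norm $o(n^{-1/2})$. When such conditions fail, selection can do much worse than OLS. We ask how much can be gained under a far weaker condition, by an estimator that remains as reliable as OLS if the condition is false.

The answer depends on the shape of $F$.

1. There is an estimator whose $t$ statistic is asymptotically standard normal uniformly over all $\theta$ and $\beta$, and whose standard error is at most that of OLS in every sample.
2. Suppose that $\sum_j|\beta_j|\le n^{1/2}/\log^2n$, or that the weaker condition (3.1) holds. Suppose also that the design satisfies (A4), as it does if the leverages are at most a constant below $1/2$. Then the asymptotic variance is strictly below that of OLS for every non-normal $F$. For normal $F$, no estimator has smaller asymptotic worst-case risk under (3.1).
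3. If the controls are a draw from a centered Gaussian design and $F$ is log-concave, the asymptotic minimax risk under (3.1) is

$$\Sigma_*=\frac{\sigma^2}{\tau^2-m(q_*)},\qquad\text{where }\ q_*\,m(q_*)=1-\kappa .\tag{1.3}$$

Here $m(q)$ is the minimum mean-square error for predicting $V\sim F$ from $q^{1/2}V+N$, with $N$ an independent standard normal variable. One estimator attains (1.3) for all log-concave $F$ and also has property 1.

The source of the gain is as follows. OLS uses only the part of the innovation vector that is orthogonal to the controls. The other part is uncorrelated with it but, outside normality, generally not independent of it. Nonlinear functions of the residuals of (1.2) can therefore predict the part that OLS discards. The distribution of such a prediction does not involve $\gamma$. After centering, it can serve as a randomized instrument, and a merely consistent fit of the controls in (1.1) suffices to use it.

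Section 2 discusses earlier work. Section 3 defines the estimator and treats general designs. Section 4 is on the minimax risk. Section 5 gives an example in closed form, and Section 6 concludes. All theorems are proved in the Appendix.

## 2. Review of the Literature

Leeb and Pötscher (2008) showed that estimators based on consistent selection have unbounded scaled risk. Debiasing (Zhang and Zhang (2014)) and double selection (Belloni, Chernozhukov, and Hansen (2014)) need no gap, but their standard guarantees require sparsity of smaller order than $n^{1/2}$. Chetverikov, Sørensen, and Tsyvinski (2026) and Gu (2026) give recent refinements. Much less sparsity suffices when the design distribution is known (Javanmard and Montanari (2018)) or treatment is randomized (Wager et al. (2016)).

Without restrictions on $\beta$ and $\gamma$, OLS is the benchmark (Cattaneo, Jansson, and Newey (2018); Kolesár, Müller, and Roelsgaard (2023)). Conditionally on all regressors, its confidence interval is admissible (Kabaila, Giri, and Leeb (2010)). The shorter intervals of Armstrong, Kolesár, and Kwon (2020) and Li and Müller (2021) rely on a correct prior bound on $\beta$. Brown (1990) found that averaging over a random design can overturn conditional optimality for a single coefficient. His result, for an intercept, uses regressors with known mean. That of Spiess (2017), for a slope, uses a regressor independent of the controls. We also average over the innovations, but we do not know their conditional location $Z\gamma$.

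Mackey, Syrgkanis, and Zadik (2018) and Jin, Mackey, and Syrgkanis (2025) are the closest precedents for the role of $F$. They use non-normal innovations to reduce the bias caused by estimating both regression functions, and their root-$n$ results require the first-stage estimate to converge. We use non-normality to reduce variance in a setting where that estimate need not converge. Instruments built from higher moments go back at least to the literature on measurement error; see Lewbel (1997). The fact that the predictability of a least-squares error from the residuals characterizes non-normality, apart from exceptional designs, is due to Kagan, Linnik, and Rao (1973).

The equation for $q_*$ in (1.3) is known. It governs optimal M-estimation (Bean et al. (2013)) and is the noiseless form of the replica equation of compressed sensing (Reeves and Pfister (2019)). Our efficient instruments use the message-passing iteration of Ma and Ping (2017) and Rangan, Schniter, and Fletcher (2019). Those works concern estimation of a whole vector. To our knowledge, the uniformly valid improvement on OLS and the identification of (1.3) as the minimax risk for $\theta$ are new.

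## 3. The Estimator

Section 3.1 shows how to turn instruments with two simple properties into an estimator. Section 3.2 constructs such instruments for general designs.

### 3.1. Instruments formed from residuals

Let $y,x,v,\varepsilon\in\mathbb R^n$ and $Z\in\mathbb R^{n\times p}$ collect the variables in (1.1) and (1.2). Put $\mu=Z\beta$ and $\nu=Z\gamma$. Let $P$ be the projection onto the column space of $Z$, let $M=I-P$, and let $u=Mx=Mv$. The OLS estimator is $\hat\theta=u^\top y/\|u\|^2$. Its standard error is $\hat\sigma/\|u\|$, where $\hat\sigma^2$ is the usual unbiased variance estimator. We write $\|\cdot\|$ for the Euclidean or operator norm.

The basic conditions are these.

(A1) $Z$ has rank $p$, its columns have squared norm $n$, and $p/n\to\kappa\in(0,1)$.

(A2) The $\varepsilon_i$ are iid $N(0,\sigma^2)$ with $\sigma>0$. The $V_i$ are iid with law $F$ and are independent of $\varepsilon$. The law $F$ has mean zero, variance $\tau^2>0$, and a finite moment generating function near zero. Neither $F$ nor $\sigma$ depends on $n$.

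For $B<\infty$, let $\Theta_n(B)=\{(\theta,\beta,\gamma):\|Z\gamma\|^2\le Bn\}$. This set leaves $\theta$ and $\beta$ free. Let $\mathcal C_n=\{Zb:\|b\|_1\le n^{1/2}/\log^2n\}$. Our generalized sparsity condition is

$$b_n\equiv n^{-1}\min_{c\in\mathcal C_n}\|Z\beta-c\|^2\le\frac1{\log n}.\tag{3.1}$$

Let $\mathcal S_n(B)$ be the part of $\Theta_n(B)$ on which (3.1) holds. Condition (3.1) allows a fixed number of bounded large coefficients together with small ones whose $\ell_1$ norm is $o(n^{1/2}/\log^2n)$. It also holds if $\|\beta\|$ is bounded and $\beta$ has $o(n/\log^4n)$ non-zero entries. It involves no gap and no eigenvalue condition.

Let $G$ be a matrix of instruments satisfying the following.

(A3) $G$ is a function of $u$ and $Z$, $PG=G$, and $\|E(GG^\top)\|=o(\sqrt{\log n})$.

Thus the instruments are nearly orthogonal to any vector chosen independently of $v$. Put $\lambda_n=n/\sqrt{\log n}$. We say that $G$ has *strength* $J\ge0$ if

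$$\max_c\{2c^\top G^\top v-\|Gc\|^2-\lambda_n\|c\|^2\}\ge nJ-o_p(n).\tag{3.2}$$

The estimator is computed in three steps.

1. Round $\hat\theta$ to a nearest multiple $\bar\theta$ of $n^{-1/2}$. Let $\hat\mu$ be the projection of $y-\bar\theta x$ onto $\mathcal C_n$, which is a LASSO fit.
2. Compute the lack of fit $\hat b=n^{-1}\{\|P(y-\bar\theta x)-\hat\mu\|^2-p\hat\sigma^2\}$. Set $\omega=\chi(\hat b\log n)$, where $\chi(t)=\min\{1,(2-t)_+\}$.
3. Put $\hat c=(G^\top G+\lambda_nI)^{-1}G^\top x$, $\hat g=G\hat c$, and $h=u+\omega\hat g$. The estimator and its standard error are

$$\tilde\theta=\frac{h^\top(y-\hat\mu)}{h^\top x},\qquad \mathrm{se}=\frac{\hat\sigma\|h\|}{h^\top x}.$$

We disregard the event $u=0$, whose probability tends to zero. If the sparse fit is poor, then $\omega=0$ and $\tilde\theta$ is OLS. Define

$$\Sigma(J)=\frac{\sigma^2}{(1-\kappa)\tau^2+J},$$

so that $\Sigma(0)$ is the asymptotic variance of OLS. Let $\Phi$ be the standard normal distribution function.

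**Theorem 1.** *Let* (A1)–(A3) *hold, and fix $B<\infty$.*

(i) *In every sample, $\mathrm{se}\le\hat\sigma/\|u\|$. Moreover,*

$$\sup_{\Theta_n(B)}\sup_z\big|\Pr\{(\tilde\theta-\theta)/\mathrm{se}\le z\}-\Phi(z)\big|\to0 .$$

(ii) *If $G$ has strength $J$, then for all $\epsilon>0$ and $L<\infty$,*

$$\sup_{\mathcal S_n(B)}\Pr\{n\,\mathrm{se}^2>\Sigma(J)+\epsilon\}\to0,\qquad \sup_{\mathcal S_n(B)}E\min\{L,n(\tilde\theta-\theta)^2\}\le\Sigma(J)+o(1).$$

The interval $\tilde\theta\pm1.96\,\mathrm{se}$ therefore has correct asymptotic coverage whether or not $\beta$ is sparse. Sparsity affects only its length.

### 3.2. General designs

Write $\circ$ for the entrywise product, and let $s_a$ be the vector with entries $\sum_jM_{ij}^a$. For $d\ge2$, let $Q_d$ project onto the span of the vectors $P(s_{a_1}\circ\cdots\circ s_{a_r})$, where the integers $a_l\ge2$ sum to $d$. Take as the columns of $G$

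$$g_d=e^{-d^2}(P-Q_d)u^{\circ d};\qquad 2\le d\le\log n.\tag{3.3}$$

These are fitted values from regressing powers of the residuals on the controls. Removing $Q_d$ makes their mean exactly zero for every $F$. They have positive strength under the next condition.

(A4) $\liminf_{n\to\infty}n^{-1}\big(\sum_iM_{ii}^3-\sum_{i,j}M_{ij}^4\big)>0$.

The expression in parentheses equals $\sum_{i\ne j}M_{ij}^2(M_{ii}^2-M_{ij}^2)$. If all $P_{ii}\le1/2-c$ for some $c>0$, it is at least $2c\sum_iP_{ii}M_{ii}\ge cp$, so (A4) holds.

**Theorem 2.** *Let* (A1) *and* (A2) *hold. Then the instruments* (3.3) *satisfy* (A3). *If* (A4) *also holds and $F$ is not normal, then*

(i) *the instruments have some strength $J>0$;*

(ii) *for each $B$ there are a constant $\Sigma_1<\Sigma(0)$ and an estimator $\check\theta$, which may depend on $B$ and $F$, such that for every $L$,*

$$E\min\{L,n(\check\theta-\theta)^2\}\le\Sigma_1+o(1)$$

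*uniformly over the points of $\Theta_n(B)$ with $\|Z\beta\|^2\le Bn$.*

By part (i) and Theorem 1, a single procedure improves on OLS under (3.1) for all non-normal $F$. Part (ii) shows that some reduction in risk is possible even without sparsity.

## 4. The Minimax Risk

Define

$$R_n(B,L)=\inf_{\theta_n}\sup_{\mathcal S_n(B)}E\min\{L,n(\theta_n-\theta)^2\},\qquad \mathcal R=\sup_{B,L}\ \liminf_{n\to\infty}R_n(B,L).$$

The infimum is over all estimators, including those that use $F$, $\sigma$, and $B$.

### 4.1. A lower bound for every design

Let $\xi\sim N(0,I_n)$ be independent of $v$, and put

$$\mathcal M_n(s)=n^{-1}E\|v-E(v\mid Mv,\ s^{1/2}v+\xi)\|^2 .$$

**Theorem 3.** *Let* (A1) *and* (A2) *hold. For each $\epsilon>0$ there is an $L$ such that, for every $s>0$,*

$$R_n(2/s,L)\ge\frac{\sigma^2}{\tau^2-\mathcal M_n(s)}-\epsilon-o(1).$$

*Neither $L$ nor the $o(1)$ term depends on $Z$.*

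The proof uses a prior under which $\|Z\beta\|=O_p(1)$, so the bound does not come from the generous constants in (3.1). For normal $F$, we have $\mathcal M_n(s)=(p/n)\tau^2/(1+s\tau^2)$. Letting $s\downarrow0$ and using Theorems 1 and 2 gives a characterization of normality.

**Corollary 1.** *Under* (A1), (A2), *and* (A4), *$\mathcal R=\Sigma(0)$ if $F$ is normal, and $\mathcal R<\Sigma(0)$ otherwise.*

### 4.2. The exact risk with Gaussian controls

We now let the design be drawn at random and condition on it.

(A5) $Z$ is independent of $(v,\varepsilon)$, and its column space is uniformly distributed over the $p$-dimensional subspaces of $\mathbb R^n$. The law $F$ has a log-concave density.

The first part holds if, before the columns are scaled, the rows of $Z$ are iid centered normal with any nonsingular covariance matrix. The second covers centered uniform, exponential, logistic, and Laplace innovations. Suprema over parameters are taken after conditioning, so $\beta$ and $\gamma$ may depend on $Z$.

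Let $\mathcal D$ be the countable set of finite sums $\sum_ja_j\sin(b_jw+c_j)$ with rational $a_j,b_j,c_j$. Let $H$ be the matrix that subtracts the sample mean from a vector. Given $\phi_1,\ldots,\phi_T\in\mathcal D$, set $f_0=0$ and

$$w_t=f_{t-1}+\frac n{n-p}(u-Mf_{t-1}),\qquad f_t=H\phi_t(w_t);\qquad t=1,\ldots,T,\tag{4.1}$$

where $\phi_t$ acts on each coordinate. List all finite sequences from $\mathcal D$, allowing repetitions, so that the $k$th has length and Lipschitz constants at most $k$. Take as the columns of $G$

$$g_k=e^{-k^4}Pf_T\quad\text{for the $k$th sequence};\qquad 1\le k\le\log n.\tag{4.2}$$

These instruments do not depend on $F$. The regression in step 3 finds the useful ones.

**Theorem 4.** *Let* (A1), (A2), *and* (A5) *hold, with probabilities and risks computed conditionally on $Z$. Then* (1.3) *defines a unique $q_*$, and the following hold.*

(i) *With the instruments* (4.2), *the conclusions of Theorem* 1 *hold with $\Sigma(J)=\Sigma_*$. The convergence is in probability with respect to $Z$.*

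(ii) *For each $\epsilon>0$ there are $B$ and $L$ such that $R_n(B,L)\ge\Sigma_*-\epsilon$ with probability tending to one.*

(iii) *$\Sigma_*\le\Sigma(0)$, with equality if and only if $F$ is normal.*

To interpret (1.3), let $\mathcal I_q$ be the Fisher information for location of $V+q^{-1/2}N$. Then $m(q)=q^{-1}-q^{-2}\mathcal I_q$, so $m(q_*)=\kappa(1-\kappa)/\mathcal I_{q_*}$. OLS loses the amount $\kappa\tau^2$ of the innovation variance. For small $\kappa$, the efficient estimator loses about $\kappa/\mathcal I(F)$, where $\mathcal I(F)$ is the Fisher information of $F$. For uniform or exponential innovations its loss is $o(\kappa)$.

## 5. An Example

Let the controls be scaled indicators of groups of size $k\ge2$, so that $\kappa=1/k$ and OLS is the within-group estimator. Let $V_i+1$ be standard exponential. The smallest innovation in a group is independent of the within-group differences and has variance $k^{-2}$. Hence $g=E(Pv\mid u)$ equals, on each group,

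$$\text{(group mean of }X)-\text{(group minimum of }X)-(1-1/k).$$

This instrument satisfies (A3) because $E(gg^\top)\preceq P$. By the law of large numbers it has strength $k^{-1}-k^{-2}$. Theorem 1 bounds the asymptotic variance under (3.1) by $\sigma^2/(1-k^{-2})$, which is $k/(k+1)$ times that of OLS. The reduction is one third for pairs and one quarter for triples.

Here $\mathcal M_n(s)$ does not depend on $n$ and tends to $k^{-2}$ as $s\downarrow0$. By Theorem 3, this variance is the minimax risk.

Pairs also show that (A4) cannot be deleted from Corollary 1. They violate (A4), and $E(V_1+V_2\mid V_1-V_2)=0$ for every symmetric $F$. Theorem 3 then shows that OLS is minimax even though $F$ need not be normal.

## 6. Conclusions

In model (1.1)–(1.2) with a nondegenerate design, generalized sparsity of the outcome equation yields a smaller variance at no cost in asymptotic validity whenever the innovations are not normal. With normal innovations it does not reduce the minimax risk.

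The results require $p<n$ and iid innovations, so they do not cover a binary treatment with a varying propensity. Coverage is averaged over the innovations and is not conditional on $x$. The logarithms and damping factors were chosen to simplify the proofs, and we have not studied finite-sample performance.

## Appendix: Proofs of Theorems

The letter $C$ denotes constants that may depend on $F$ and $\kappa$.

### A.1. Proof of Theorem 1

The normal equations for $\hat c$ give

$$\hat g^\top x=\|\hat g\|^2+\lambda_n\|\hat c\|^2=\max_c\{2c^\top G^\top x-\|Gc\|^2-\lambda_n\|c\|^2\}\le\|x\|^2.\tag{A.1}$$

Since $u^\top\hat g=0$ and $0\le\omega\le1$, we have $\|h\|^2\le h^\top x$. Therefore

$$\mathrm{se}^2\le\frac{\hat\sigma^2}{\|u\|^2+\omega\hat g^\top x}\le\frac{\hat\sigma^2}{\|u\|^2}.\tag{A.2}$$

For the remaining claims, take an arbitrary sequence of parameters in $\Theta_n(B)$. We have $\|u\|^2/n\to(1-\kappa)\tau^2$ in probability, $\|x\|^2=O_p(n)$, $\bar\theta-\theta=O_p(n^{-1/2})$, and $\hat\sigma^2-\sigma^2=O_p(n^{-1/2})$. Put $\delta=\mu-\hat\mu$. Because $u^\top\delta=0$,

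$$\frac{\tilde\theta-\theta}{\mathrm{se}}=\frac{h^\top\varepsilon+\omega\hat g^\top\delta}{\hat\sigma\|h\|}.\tag{A.3}$$

*Step 1: the weight is asymptotically nonrandom.* Let $e=\varepsilon+(\theta-\bar\theta)x$, so that $y-\bar\theta x=\mu+e$ and $\|e-\varepsilon\|=O_p(1)$. Then $\|Z^\top e\|_\infty=O_p(\sqrt{n\log n})$, and so

$$\Xi\equiv\sup_{c\in\mathcal C_n}|e^\top c|=o_p(n/\log n).$$

Let $\mu^*$ be the point of $\mathcal C_n$ nearest to $\mu$. The inequality $\|e+\delta\|\le\|e+\mu-\mu^*\|$ gives

$$nb_n\le\|\delta\|^2\le nb_n+4\Xi.\tag{A.4}$$

Consequently,

$$\begin{aligned}n\hat b&=\|Pe\|^2-p\hat\sigma^2+\|\delta\|^2+2e^\top(\mu-\mu^*)+2e^\top(\mu^*-\hat\mu)\\&=nb_n+O_p(\sqrt{nb_n})+o_p(n/\log n).\end{aligned}$$

Thus $\omega=\omega_0+o_p(1)$, where $\omega_0=\chi(b_n\log n)$. Along any subsequence with $b_n\log n>3$, we have $\Pr(\omega=0)\to1$.

*Step 2: $\omega\hat g^\top\delta=o_p(n^{1/2})$.* By Step 1 we may assume $b_n\log n\le3$. Then $\|\delta\|^2=O_p(n/\log n)$ by (A.4).

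We use Le Cam's discretization argument. Let $\delta(t)$ be $\mu$ minus the projection of $y-tx$ onto $\mathcal C_n$. Fix $\epsilon>0$ and a nonrandom sequence $t_n=\theta+O(n^{-1/2})$. Consider the set of samples on which

$$\|G^\top\delta(t_n)\|^2>\epsilon\sqrt{\log n}\,\|\delta(t_n)\|^2 .$$

Under the parameter $(t_n,\beta,\gamma)$, the vector $y-t_nx$ is independent of $G$. By (A3) and Markov's inequality, the set has probability tending to zero under that parameter. Under $(\theta,\beta,\gamma)$, the log likelihood ratio of $\theta$ against $t_n$ is

$$\frac{(\theta-t_n)x^\top\varepsilon}{\sigma^2}+\frac{(\theta-t_n)^2\|x\|^2}{2\sigma^2}=O_p(1).$$

Hence the probability also tends to zero under $(\theta,\beta,\gamma)$.

With probability arbitrarily near one, $\bar\theta$ is among a bounded number of such grid points. It follows that $\|G^\top\delta\|^2=o_p(n/\sqrt{\log n})$. By (A.1), $\|\hat c\|^2=O_p(\sqrt{\log n})$. The Cauchy–Schwarz inequality completes the step.

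*Step 3: conclusion.* The vector $h_0=u+\omega_0\hat g$ is a function of $x$, so $h_0^\top\varepsilon/(\sigma\|h_0\|)$ is standard normal given $x$. Also $\|h_0\|\ge\|u\|$, while $\|h-h_0\|$ and $(h-h_0)^\top\varepsilon$ are $o_p(n^{1/2})$. Part (i) follows from (A.3).

On $\mathcal S_n(B)$ we have $\omega_0=1$. The maximizer $c$ in (3.2) satisfies $\|c\|^2\le\|v\|^2/\lambda_n$, so $c^\top G^\top\nu=o_p(n)$ by (A3). Inserting this $c$ in (A.1) gives $\hat g^\top x\ge nJ-o_p(n)$. The first claim in (ii) follows from (A.2). The second follows from the first and (i), because the loss is bounded. ∎

### A.2. Proof of Theorem 2

Let $k_r$ be the $r$th cumulant of $F$. By (A2), $k_1=0$ and $|k_r|\le r!\,C^r$.

**Lemma A.1.** *Let $A_1,\ldots,A_d$ be nonrandom $n\times n$ matrices of norm at most one, and let $\varphi=(A_1v)\circ\cdots\circ(A_dv)$. Then $\max_i|E\varphi_i|$ and $\|\operatorname{Cov}\varphi\|$ are at most $(Cd)^{4d}$.*

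**Proof.** For nonempty $S\subset\{1,\ldots,d\}$, let $A_S$ be the entrywise product of the $A_l$ with $l\in S$. Schur's inequality $\|A\circ A'\|\le\|A\|\|A'\|$ gives $\|A_S\|\le1$.

The joint cumulant of $\{(A_lv)_i:l\in S\}$ is $k_{|S|}\sum_j(A_S)_{ij}$. It is zero if $|S|=1$. Otherwise its absolute value is at most $|k_{|S|}|$, by the Cauchy–Schwarz inequality. The moment-cumulant formula now bounds $E\varphi_i$.

For nonempty $S$ and $S'$, the joint cumulant of $\{(A_lv)_i:l\in S\}$ together with $\{(A_lv)_j:l\in S'\}$ is $k_{|S|+|S'|}(A_SA_{S'}^\top)_{ij}$. The covariance of $\varphi_i$ and $\varphi_j$ is a sum over those partitions of the $2d$ factors that have at least one such mixed block.

Viewed as a matrix in $(i,j)$, each term is a product of cumulants times an entrywise product of matrices $A_SA_{S'}^\top$, multiplied on both sides by diagonal matrices of norm at most one. Its norm is at most $(2d)!\,C^{2d}$. There are at most $(2d)^{2d}$ partitions. ∎

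**Proof of Theorem 2.** By the moment-cumulant formula, $Eu^{\circ d}$ is a linear combination of the vectors $s_{a_1}\circ\cdots\circ s_{a_r}$. Hence $Eg_d=0$. Lemma A.1 gives $\|E(GG^\top)\|\le\sum_de^{-2d^2}(Cd)^{4d}<\infty$, which proves (A3).

Now let $F$ be non-normal. Let $d\ge2$ be the smallest integer with $k_{d+1}\ne0$, and put $g=\operatorname{sgn}(k_{d+1})(P-Q_d)u^{\circ d}$.

In the cumulant expansion of $E\{u_i^d(Pv)_i\}$, a block containing $(Pv)_i$ and $a$ copies of $u_i$ contributes $k_{a+1}\sum_jM_{ij}^aP_{ij}$. This vanishes for $a=0$ because $k_1=0$, for $a=1$ because $MP=0$, and for $2\le a<d$ by the choice of $d$. Thus

$$E\sum_iu_i^d(Pv)_i=k_{d+1}T_d,\qquad T_d\equiv\sum_{i,j}M_{ij}^dP_{ij}=\sum_{i,j}M_{ij}^2(M_{ii}^{d-1}-M_{ij}^{d-1}).$$

By Lemma A.1, the sum $\sum_iu_i^d(Pv)_i$ has variance $O(n)$, and $(Eu^{\circ d})^\top Pv=O_p(n^{1/2})$. Since $Q_d$ has bounded rank, $(u^{\circ d}-Eu^{\circ d})^\top Q_dv=O_p(1)$. Therefore

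$$n^{-1}g^\top v=\rho_n+o_p(1),\qquad\rho_n=|k_{d+1}|T_d/n=O(1).$$

We next bound $\rho_n$ from below. On the compact set $\{0\le a,b\le1,\ c^2\le ab\}$, define

$$\psi_d(a,b,c)=\tfrac12(a^{d-1}+b^{d-1})-|c|^{d-1}.$$

For every $d\ge2$, this function is nonnegative and vanishes exactly when $a=b=|c|$. By compactness, for each $\epsilon>0$ there is a $c_\epsilon>0$ with $\psi_d\ge c_\epsilon(\psi_3-\epsilon)$.

Symmetrizing in $i$ and $j$ gives $T_d\ge\sum_{i,j}M_{ij}^2\psi_d(M_{ii},M_{jj},M_{ij})$, with equality when $d=3$. Since $\sum_{i,j}M_{ij}^2\le n$, we obtain $T_d\ge c_\epsilon(T_3-\epsilon n)$. Condition (A4) says that $\liminf T_3/n>0$. Hence $\rho\equiv\liminf\rho_n>0$.

By Lemma A.1, there is a constant $C_1$ such that $\|g\|^2\le\sum_iu_i^{2d}\le C_1n$ with probability tending to one. Choosing $Gc=(\rho/C_1)g$ in (3.2) shows that $G$ has strength $\rho^2/C_1$. This proves (i).

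For (ii), take $\check\theta=\hat\theta+c\,g^\top(y-\hat\theta x)/n$ with a constant $c>0$. Since $g^\top\nu=O_p(n^{1/2})$,

$$n^{1/2}(\check\theta-\theta)=(1-c\rho_n)\frac{u^\top\varepsilon}{n^{1/2}(1-\kappa)\tau^2}+c\,\frac{g^\top(\varepsilon+\mu)}{n^{1/2}}+o_p(1).$$

The two leading terms are uncorrelated because $u^\top g=0$. The second moment of their sum is at most $(1-c\rho_n)^2\Sigma(0)+Cc^2(\sigma^2+B)+o(1)$. For small $c$, the limit superior of this bound is below $\Sigma(0)$. ∎

### A.3. Proof of Theorem 3

We use a standard identity for Gaussian observations (Payaró and Palomar (2009)). Suppose a vector $v$ with finite fourth moments is observed through $s^{1/2}v+\xi$, and $K_s$ is its posterior covariance matrix. Then

$$\frac d{ds}E\operatorname{tr}K_s=-E\|K_s\|_F^2,\tag{A.5}$$

where $\|\cdot\|_F$ is the Frobenius norm. Apply this conditionally on $Mv$. Since $0\le\mathcal M_n\le\tau^2$, there is an $s_n\in[s/2,s]$ with $E\|K_{s_n}\|_F^2\le2n\tau^2/s$.

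Let $t\sim N(0,T^2)$ be independent of $(\xi,v,\varepsilon)$, and use the prior

$$Z\gamma=s_n^{-1/2}P\xi,\qquad\theta=tn^{-1/2},\qquad\beta=-\theta\gamma .$$

Since $\|Z\beta\|=O_p(1)$, the prior mass of $\mathcal S_n(2/s)$ tends to one. The data are

$$x=v+s_n^{-1/2}P\xi,\qquad y=\theta v+\varepsilon.$$

The pair $(Mv,s_n^{1/2}v+\xi)$ is equivalent to $(x,M\xi)$, and $M\xi$ is independent of $(x,v)$. Hence $\operatorname{Cov}(v\mid x)=K_{s_n}$, and $\bar v=E(v\mid x)$ satisfies

$$n^{-1}E\|\bar v\|^2=\tau^2-\mathcal M_n(s_n)\le\tau^2-\mathcal M_n(s).$$

We compare this experiment with the one in which $y=\theta\bar v+\varepsilon$. Let $\pi_x$ be the law of $w=v-\bar v$ given $x$. Given $(x,t)$, the likelihood ratio of the first experiment to the second is

$$\Lambda=\int\exp\Big(\frac{\theta w^\top\varepsilon}{\sigma^2}-\frac{\theta^2\|w\|^2}{2\sigma^2}\Big)\pi_x(dw).$$

Restrict the integral to $\|w\|^2\le Dn$. The omitted part has expectation at most $\tau^2/D$. The conditional variance of the restricted integral is the integral of $\exp\{t^2w^\top w'/(n\sigma^2)\}-1$ over restricted pairs $(w,w')$. For conditionally independent draws from $\pi_x$, we have $E(w^\top w')^2=E\|K_{s_n}\|_F^2$. Therefore, for fixed $t$,

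$$E|\Lambda-1|\le\frac{2\tau^2}D+\Big\{\frac{t^2}{\sigma^2}e^{t^2D/\sigma^2}\Big(\frac{2\tau^2}{sn}\Big)^{1/2}\Big\}^{1/2}.$$

Let $n\to\infty$ and then $D\to\infty$, and use dominated convergence in $t$. The total variation distance between the two laws of $(t,x,y)$ tends to zero, uniformly in $Z$. So does the difference between their Bayes risks for a bounded loss.

In the second experiment, the posterior of $t$ is normal with variance $\{T^{-2}+\|\bar v\|^2/(n\sigma^2)\}^{-1}\le T^2$. By Anderson's lemma and Jensen's inequality, the Bayes risk is at least

$$\Big\{T^{-2}+\frac{\tau^2-\mathcal M_n(s)}{\sigma^2}\Big\}^{-1}-E(T^2N^2-L)_+ .$$

Finally, $\tau^2-\mathcal M_n(s)\ge(1-p/n)\tau^2$, because $Mv$ is a predictor of $v$. Choosing first $T$ and then $L$ large proves the theorem. ∎

### A.4. Proof of Theorem 4

Throughout, $F$ is log-concave. Let $\mathsf h$ denote differential entropy. For $s\ge0$, put $\zeta=s^{1/2}v+\xi$, and let $(V,U)$ have the law of $(V_1,\zeta_1)$.

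Lemmas A.2–A.4 identify the limit of $\mathcal M_n(s)$. They use the conditioning method of Bolthausen (2014) and Bayati and Montanari (2011), and an integration over the number of measurements in the manner of Montanari and Tse (2006) and Reeves and Pfister (2019). We include proofs because we need exact projections, side information, and conditioning on $Z$. Lemma A.5 supplies (A3).

**Lemma A.2.** *For $a\in(0,1)$ and $s\ge0$, the equation $q\,m(q+s)=a$ has a unique root $q(a,s)$, which is continuous in $(a,s)$. With $\mathcal M(a,s)=m\{q(a,s)+s\}$,*

$$\int_0^1\log\mathcal M(a,s)\,da=2\mathsf h(V\mid U)-\log(2\pi e)-1 .$$

**Proof.** Let $K$ be the variance of $V$ given $q^{1/2}V+N$. By the inequality of Brascamp and Lieb (1976), $0<K\le1/q$. Comparison with the best linear predictor gives $m(q)\le\tau^2/(1+q\tau^2)<1/q$. By (A.5), $m'=-EK^2$. Hence $\{qm(q)\}'=E\{K(1-qK)\}>0$.

The identity of Guo, Shamai, and Verdú (2005) equates $\frac12\int_0^qm$ with the mutual information between $V$ and $q^{1/2}V+N$. Thus $\int_0^sm=2\mathsf h(V)-2\mathsf h(V\mid U)$, and

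$$\int_0^qm=\log q+2\mathsf h(V+q^{-1/2}N)-\log(2\pi e).\tag{A.6}$$

The entropy in (A.6) is at least $\mathsf h(V)$, which is finite. It tends to $\mathsf h(V)$ by lower semicontinuity of relative entropy. Hence $\int_1^\infty\{1-qm(q)\}\,dq/q<\infty$. As $1-qm(q)$ is decreasing,

$$\{1-qm(q)\}\log q\to0.\tag{A.7}$$

It follows that $A(q)=q\,m(q+s)$ increases strictly and continuously from $0$ to $1$. This gives the first claim. Two integrations by parts give

$$\int_0^{A(q)}\log\mathcal M(a,s)\,da=A(q)\log m(q+s)-A(q)+\int_s^{q+s}m .$$

Let $q\to\infty$ and apply (A.6) and (A.7). ∎

Now let $M$ project onto a uniformly random subspace of dimension $n_1$, independently of $(v,\zeta)$, where $n_1/n\to a\in(0,1)$. Put $R=I-(n/n_1)M$ and $\varrho=(1-a)/a$. Define

$$q_1=\frac1{\varrho\tau^2},\qquad m_t=m(q_t+s),\qquad q_{t+1}=\frac{1/m_t-q_t}{\varrho}.$$

Let $W_t=V+q_t^{-1/2}N$, with $N$ independent of $(V,U)$, and put

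$$\eta_t(w,z)=E(V\mid W_t=w,U=z),\qquad\phi_t^*(w,z)=\frac{\eta_t(w,z)-q_tm_tw}{1-q_tm_t}.$$

These functions are Lipschitz because the posterior variance is bounded. Starting from $f_0^*=0$, set

$$w_t^*=v+R(f_{t-1}^*-v),\qquad f_t^*=\phi_t^*(w_t^*,\zeta).$$

Since $w_t^*=f_{t-1}^*+(n/n_1)M(v-f_{t-1}^*)$, the iterates are functions of $(M,Mv,\zeta)$. Write $\simeq$ for equality up to a vector of norm $o_p(n^{1/2})$.

**Lemma A.3.** *We have $q_t\uparrow q(a,s)$. For each fixed $t$, on an extended probability space, $w_t^*\simeq v+q_t^{-1/2}\xi^*$ for a standard normal vector $\xi^*$ independent of $(v,\zeta)$.*

**Proof.** The map $\Psi(q)=\{1/m(q+s)-q\}/\varrho$ is nondecreasing because $-m'\ge m^2$. Its only fixed point is $q(a,s)$, and $0<q_1\le\Psi(0)$. The first claim follows.

We have $E\,\partial_w\eta_t(W_t,U)=q_tm_t$ and $E(\eta_t-V)(W_t-V)=m_t$. Hence

$$E\,\partial_w\phi_t^*(W_t,U)=0,\qquad E\{\phi_t^*(W_t,U)-V\}^2=\frac{m_t}{1-q_tm_t}=\frac1{\varrho q_{t+1}}.\tag{A.8}$$

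We reveal $R$ on one vector at a time. Suppose it has been revealed on $a_1,\ldots,a_k$, and that the following hold.

(a) $Ra_j\simeq\varrho^{1/2}\xi_j$, where the $\xi_j$ are independent standard normal vectors that are independent of $(v,\zeta)$.

(b) Each $a_j$ is obtained by applying a fixed function coordinatewise to $(v,\zeta,\xi_1,\ldots,\xi_{j-1})$. Generic coordinates $A_1,\ldots,A_k,N_1,\ldots,N_k$ of the $a_j$ and $\xi_j$ are orthonormal in $L^2$.

(c) Given $(v,\zeta)$ and all $\xi_j$ and $Ra_j$, the law of $R$ is invariant under conjugation by orthogonal maps that fix each point of $\mathcal K=\operatorname{span}\{a_j,Ra_j:j\le k\}$.

Let $d$ be a coordinatewise function of $(v,\zeta,\xi_1,\ldots,\xi_k)$ whose generic coordinate $D\in L^2$ is orthogonal to all the $N_j$. We claim that, after at most one more revelation preserving (a)–(c), $d=\sum_jc_ja_j$ for constants $c_j$. It then follows that

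$$Rd\simeq\varrho^{1/2}\sum_jc_j\xi_j,\qquad\sum_jc_j^2=ED^2.\tag{A.9}$$

If $D$ is in the span of the $A_j$, nothing need be revealed. Otherwise, let $A_{k+1}$ be its normalized residual from that span, and let $a_{k+1}$ be the corresponding vector. By the law of large numbers, $a_{k+1}\simeq a^\perp$, its component orthogonal to $\mathcal K$.

The space $\mathcal K$ is invariant under $R$, because $R$ has two eigenvalues. By (c), the restriction of $M$ to $\mathcal K^\perp$ is a uniformly random projection of rank $n_1+O(1)$. Hence $\|Ma^\perp\|^2/n\to a$ in probability. This gives $a^{\perp\top}Ra^\perp=o_p(n)$ and $\|Ra^\perp\|^2/n\to\varrho$.

The component of $Ra^\perp$ orthogonal to $a^\perp$ has a conditionally uniform direction in the orthogonal complement of $\mathcal K+\operatorname{span}(a^\perp)$. Give this direction an independent chi-distributed length, and add an independent standard normal vector in $\mathcal K+\operatorname{span}(a^\perp)$. The result $\xi_{k+1}$ is standard normal and independent of the past, and $Ra_{k+1}\simeq\varrho^{1/2}\xi_{k+1}$. Conditioning on $Ra_{k+1}$ preserves (c) for the enlarged space. This proves the claim.

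Apply (A.9) first with $k=0$ and $d=-v$. This gives the lemma for $t=1$. Suppose it holds for $t$, with $\xi^*$ a linear combination of the $\xi_j$. Then

$$f_t^*-v\simeq d\equiv\phi_t^*(v+q_t^{-1/2}\xi^*,\zeta)-v.$$

By Stein's lemma and (A.8), $D$ is orthogonal to all the $N_j$, and $\varrho ED^2=1/q_{t+1}$. Equation (A.9) completes the induction. ∎

**Lemma A.4.** *Under* (A1), (A2), *and* (A5), *$\mathcal M_n(s)\to\mathcal M(1-\kappa,s)$ in probability for every $s\ge0$.*

**Proof.** Let $O=(o_1,\ldots,o_n)$ be a uniformly random orthogonal matrix. Let $\mathcal M_{n,k}$ be $n^{-1}$ times the minimum mean-square error for predicting $v$ from $(O,\zeta,o_1^\top v,\ldots,o_k^\top v)$.

By Lemma A.3, $n^{-1}\|v-\eta_t(w_t^*,\zeta)\|^2\to m_t$ in probability. The convergence also holds in $L^1$, since this loss is bounded by a constant times $1+(\|v\|^2+\|\zeta\|^2)/n$. Letting $t\to\infty$ gives

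$$\limsup_n\mathcal M_{n,\lfloor an\rfloor}\le\mathcal M(a,s),\qquad E\{\mathcal M_n(s)-\mathcal M(1-\kappa,s)\}_+\to0.\tag{A.10}$$

The prediction error after $k$ measurements is orthogonal to $o_1,\ldots,o_k$ and does not depend on the later columns of $O$. Its inner product with $o_{k+1}$ therefore has mean square $n\mathcal M_{n,k}/(n-k)$. By the chain rule and the maximum-entropy property of the normal law,

$$2n\,\mathsf h(V\mid U)=2\mathsf h(O^\top v\mid O,\zeta)\le\sum_{k=0}^{n-1}\log\frac{2\pi e\,n\mathcal M_{n,k}}{n-k}.$$

Put $\Delta_n(a)=\log\{\mathcal M_{n,\lfloor an\rfloor}/\mathcal M(a,s)\}$. Since $n^n/n!\le e^n$, the last display and Lemma A.2 give $\int_0^1\Delta_n\ge0$.

On the other hand, $\Delta_n$ is bounded above by the integrable function $\log\{\tau^2/\mathcal M(a,s)\}$. By (A.10) and dominated convergence, $\int_0^1(\Delta_n)_+\to0$. Hence $\int_0^1|\Delta_n|\to0$.

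Because $\mathcal M_{n,k}$ is monotone in $k$ and $\mathcal M(a,s)$ is continuous in $a$, it follows that $E\mathcal M_n(s)=\mathcal M_{n,n-p}\to\mathcal M(1-\kappa,s)$. Together with the second part of (A.10), this proves convergence in $L^1$. ∎

In the next lemma, $E_v$ denotes expectation conditional on $Z$.

**Lemma A.5.** *For the instruments* (4.2), *$E\|E_v(GG^\top)\|\le C$.*

**Proof.** We use two Poincaré inequalities. The first is $\operatorname{Var}\psi(v)\le CE\|\nabla\psi(v)\|^2$, which holds for iid log-concave coordinates by Bobkov (1999) and tensorization. For the second, let $O$ be uniform on $SO(n)$. Then

$$\operatorname{Var}\psi(O)\le\frac Cn\sum_{j<l}E\{\partial_{jl}\psi(O)\}^2,\tag{A.11}$$

where $\partial_{jl}$ differentiates along $\exp(zS_{jl})O$ at $z=0$, and $S_{jl}=e_je_l^\top-e_le_j^\top$ (Meckes (2019, Chap. 5)).

Consider the $k$th sequence in (4.2). Put $r=n/(n-p)$, $R=I-rM$, and $\Gamma=3kr$. Then $\|R\|\le r$, and we may write $R=OR_0O^\top$ with $R_0$ nonrandom. With $d_t=f_t-v$, recursion (4.1) reads

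$$f_t=H\phi_t(v+Rd_{t-1}).$$

By induction, $d_t$ is $\Gamma^t$-Lipschitz in $v$. Its conditional covariance matrix therefore has norm at most $C\Gamma^{2t}$.

It remains to control the conditional mean $E_vd_t=E_vf_t$. The coordinates of $f_t$ are exchangeable under the joint law of $(O,v)$, and they sum to zero. Hence $Ef_t=0$, and $E\|E_vf_t\|^2$ is the sum of the variances of the coordinates of $E_vf_t$.

Let a dot denote differentiation in a direction $S=S_{jl}$, and let $D_t=\operatorname{diag}\phi_t'(w_t)$. Then

$$\dot R=SR-RS,\qquad\dot f_t=HD_t(\dot Rd_{t-1}+R\dot f_{t-1}).$$

Thus $\dot f_t$ is a sum of $2t$ terms of the form $ASb$. In each term, $A$ and $b$ do not depend on $S$, $\|A\|\le\Gamma^t$, and $b$ is $d_i$ or $Rd_i/r$ for some $i<t$.

For any random vectors $\alpha$ and $b$, the Cauchy–Schwarz inequality gives

$$\|E_v(\alpha b^\top)\|_F^2\le E_v\|\alpha\|^2\,\|E_v(bb^\top)\|.$$

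Apply this with $\alpha^\top$ equal to each row of $A$ and sum over the rows. We obtain

$$\sum_{j<l}\|E_v(AS_{jl}b)\|^2\le2E_v\|A\|_F^2\,\|E_v(bb^\top)\|\le2n\Gamma^{2t}\|E_v(d_id_i^\top)\|.$$

The factor $n$ cancels the factor $1/n$ in (A.11). Therefore $L_t=E\|E_v(d_td_t^\top)\|$ satisfies

$$L_0=\tau^2,\qquad L_t\le C\Gamma^{2t}\Big(1+t\sum_{i<t}L_i\Big).$$

Since $T\le k$, this yields $L_T\le e^{Ck^3}$. As $f_T=d_T+v$, we conclude that $E\|E_v(GG^\top)\|\le\sum_ke^{-2k^4+Ck^3}<\infty$. ∎

**Proof of Theorem 4.** Lemma A.2 gives the unique root $q_*=q(1-\kappa,0)$. Part (ii) follows from Theorem 3, Lemma A.4, and the continuity of $\mathcal M(1-\kappa,s)$ at $s=0$.

For (iii), comparison with the best linear predictor gives

$$\frac1{m(q_*)}\ge\frac1{\tau^2}+q_*=\frac1{\tau^2}+\frac{1-\kappa}{m(q_*)}.$$

Hence $m(q_*)\le\kappa\tau^2$. Equality holds exactly when the posterior mean is linear. By Tweedie's formula, this means that $q_*^{1/2}V+N$ has a linear score, which is equivalent to normality of $V$.

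For (i), take $s=0$ and $n_1=n-p$ in Lemma A.3, and drop the uninformative argument $\zeta$. Fix $\epsilon>0$ and choose $T$ with $m_T<m(q_*)+\epsilon$. At the last step only, replace $\phi_T^*$ by $\eta_T$. Then $n^{-1}\|f_T^*-v\|^2\to m_T$ in probability.

Each $\phi_t^*(W_t)$ has mean zero, so $Hf_t^*\simeq f_t^*$. If $\phi_t\in\mathcal D$ has Lipschitz constant $\ell_t$, Lemma A.3 shows that the iterates (4.1) satisfy

$$\frac{\|f_t-f_t^*\|}{n^{1/2}}\le\ell_tr\,\frac{\|f_{t-1}-f_{t-1}^*\|}{n^{1/2}}+\big[E\{\phi_t(W_t)-\phi_t^*(W_t)\}^2\big]^{1/2}+o_p(1).$$

The set $\mathcal D$ is dense in $L^2$ of every probability law on the line. Choose $\phi_T,\phi_{T-1},\ldots,\phi_1$ in that order, each accurately enough to offset the Lipschitz constants already chosen. This gives a fixed sequence for which $n^{-1}\|f_T-v\|^2\le m(q_*)+2\epsilon$ with probability tending to one.

For large $n$, the vector $Pf_T$ is a fixed multiple of a column of $G$. Taking $Gc=Pf_T$, the left side of (3.2) is at least

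$$\|Pv\|^2-\|P(v-f_T)\|^2-o(n)\ge n\{\kappa\tau^2-m(q_*)-2\epsilon\}-o_p(n).$$

Thus (3.2) holds under the joint law of $(Z,v)$ with $J=\kappa\tau^2-m(q_*)$, and $\Sigma(J)=\Sigma_*$.

By this and Lemma A.5, every subsequence has a further subsequence along which, for almost every sequence of designs, (A3) and (3.2) hold conditionally on $Z$. Theorem 1 applies along that subsequence, which proves (i). ∎
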